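\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks
\begin{document}
\def\O{\Omega}
\def\G{\Gamma}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\cT{\mathcal{T}}
\def\cE{\mathcal{E}}
\def\cD{\mathcal{D}}
\def\cF{\mathcal{F}}
\def\cH{\mathcal{H}}
\def\HS{{\rm HS}}
\def\osc{\operatorname{osc}}
\def\err{\operatorname{err}}

\title[Stratified Sampling for Neumann Boundary Control]
{Improved Error Estimates for Elliptic Neumann Boundary Control Problems
with Rough Coefficients by Stratified Sampling of the Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a linear-quadratic elliptic Neumann boundary control problem with
pointwise control constraints and bounded measurable coefficients in
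dimension $d=2,3$. For constraints in $H^{1/2}$, piecewise constant controls
on a boundary mesh of size $\rho$ are known to contribute $O(\rho^{1/2})$ to
the error. We place the control at random boundary points, at most twice as
many as there are elements, and post-process the solution of the resulting
quadratic program. For every fixed source and target, the contribution to the
root mean square $L_2$ error of the state and the control is then
$O(\rho^{d/2})$. For $d=2$ it is $O(\rho^{3/2})$ if the constraints have
bounded variation and the mesh is adapted to the coefficients and the
constraints. These orders are optimal among methods that use only point values
of the constraints before the post-processing. The state may be discretized by
standard or multiscale finite elements.
\end{abstract}
\maketitle

\section{Introduction}
Consider a bounded connected Lipschitz polytope $\O\subset\R^d$ ($d=2,3$) with
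boundary $\G$, and the bilinear form
\[
 a(y,z)=\int_\O (A\nabla y\cdot\nabla z+\kappa yz)\,dx .
\]
The matrix $A(x)$ is symmetric and measurable, with eigenvalues in
$[\alpha,\beta]\subset(0,\infty)$, and $0\le\kappa\in L_\infty(\O)$ is not the
zero function. The subscripts $\O$ and $\G$ indicate the norms and inner
products of $L_2(\O)$ and $L_2(\G)$, and $\|v\|_a^2=a(v,v)$.

Given $f,y_d\in L_2(\O)$, $\gamma\in(0,1]$ and $\phi_1\le\phi_2$ in $L_2(\G)$,
we want to approximate the pair $(\bar y,\bar u)\in H^1(\O)\times L_2(\G)$ that
minimizes
\begin{equation}\label{eq:Cost}
 \tfrac12\|y-y_d\|_\O^2+\tfrac\gamma2\|u\|_\G^2
\end{equation}
subject to $\phi_1\le u\le\phi_2$ on $\G$ and
\begin{equation}\label{eq:State}
 a(y,z)=(f,z)_\O+(u,z)_\G\qquad\forall\,z\in H^1(\O).
\end{equation}

For smooth coefficients, piecewise constant controls converge with order one
(cf.\ \cite{CMT}). Orders up to two, with logarithmic factors, are reached by
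variational discretization \cite{Hinze} and by the post-processing of Meyer
and R\"osch \cite{MR} (cf.\ \cite{APR,KP,PV}). These results rest on elliptic
regularity and, in the case of post-processing, on an assumption about the
active set. Quasi-best approximation results that need no regularity are given
in \cite{GKVW}, and multiscale methods for distributed control with rough
coefficients are analyzed in \cite{CZLZ,BGS}.

The best result that we know for \eqref{eq:Cost}--\eqref{eq:State} with rough
coefficients is due to Brenner and Sung \cite{BS}. They use piecewise constant
controls on a boundary mesh of size $\rho$, and their abstract estimate
\cite[Theorem~4.1]{BS} bounds the error by Ritz projection errors and by $L_2$
projection errors on $\G$. For $\phi_1,\phi_2\in H^{1/2}(\G)$ and the
multiscale method of \cite{HM}, with coarse mesh size $H$ and fine mesh size
$h$, it bounds the $L_2$ errors of the state and the control by
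\begin{equation}\label{eq:Old}
 C\big(\|\bar y-R_h\bar y\|_\O+\|\bar p-R_h\bar p\|_a+H+\rho^{1/2}\big)
\end{equation}
(cf.\ \cite[Theorem~6.4]{BS} and its proof). Here $\bar p$ is the adjoint state
and $R_h$ is the Ritz projection on the fine mesh.

Our aim is to raise the order in $\rho$ while still solving a box-constrained
quadratic program of essentially the same size. Given a boundary mesh with $N$
elements, we place the control at no more than $2N$ random points, whose
distribution does not depend on $f$, $y_d$ or $\gamma$, and we post-process the
discrete solution. In the resulting abstract estimate
(Theorem~\ref{thm:Abstract}) the projection errors on $\G$ carry the additional
factor $N^{-1/2}$. It has the following consequences for the root mean square
error, for each fixed choice of the data.

Under the assumptions of \eqref{eq:Old}, and with the ideal (nonlocalized)
multiscale state equation of \cite{BS}, the error is at most
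\begin{equation}\label{eq:New}
 C\big(\|\bar y-R_h\bar y\|_\O+\|\bar p-R_h\bar p\|_\G+H^2+\rho^{d/2}\big),
\end{equation}
with $C$ independent of $\beta$ (Theorem~\ref{thm:Rough}). The boundary
correctors of \cite{HM} can be omitted if $H^2$ is replaced by $H^{3/2}$. If
$d=2$ and $\phi_1,\phi_2$ have bounded variation, then $\rho^{d/2}$ improves to
$\rho^{3/2}$ on a computable mesh with at most three times as many elements, at
the price of one more fine scale term that tends to zero with $h$
(Theorem~\ref{thm:Plane}). For $d=3$, the number of control unknowns that
suffices for a tolerance $\varepsilon$ thus drops from $O(\varepsilon^{-4})$ to
$O(\varepsilon^{-4/3})$.

The orders in $\rho$ are optimal among methods that use only point values of
the constraints before the post-processing (Theorem~\ref{thm:Lower}).
Post-processing alone does not produce them. Applied to the method of
\cite{BS}, it leaves a worst case error of order $\rho^{1/2}$ for constraints in
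a ball of $H^{1/2}(\G)$ (Theorem~\ref{thm:Averages}).

Several ingredients are borrowed. The post-processing is that of \cite{MR}, and
deterministic quadrature of the control terms is used in \cite{RW}. The gain
from stratified sampling and the matching lower bound are classical for scalar
integrals \cite{Bakhvalov,Haber,Novak}, and stratification in Hilbert spaces
appears in \cite{Makovoz}. Sampling densities built from a kernel are used in
\cite{Bach,CM}. What has to be added here is a stability estimate in which the
quadrature error enters only after it has been smoothed by the adjoint
equation, and a bound for this smoothed error at the sample points, on which it
depends.

Section~\ref{sec:Continuous} collects facts about the solution operators, and
Section~\ref{sec:Discrete} defines the method. The abstract estimate is proved
in Section~\ref{sec:Abstract} and applied in Section~\ref{sec:Rough}. The lower
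bounds are in Section~\ref{sec:Lower}, and Section~\ref{sec:Conclusion}
discusses limitations. Appendix~\ref{app:BV} contains a regularity result
needed for Theorem~\ref{thm:Plane}.

Constants denoted by $C$ may depend on $\O$, $\kappa$, $\alpha$, $\gamma$, on
upper bounds for $\|f\|_\O$, $\|y_d\|_\O$ and $\|\phi_i\|_\G$, and on the shape
regularity of the meshes. Any further dependence is stated. They do not depend
on $\beta$ or on the mesh sizes.

\section{The Continuous Problem}\label{sec:Continuous}
The Poincar\'e--Friedrichs inequality gives $\|v\|_{H^1(\O)}\le C\|v\|_a$. For
$r\in L_2(\O)$ and $u\in L_2(\G)$ we can therefore define $Jr,Su\in H^1(\O)$ by
\[
 a(Jr,z)=(r,z)_\O,\qquad a(Su,z)=(u,z)_\G\qquad\forall\,z\in H^1(\O).
\]
Let $\Pi q=\max(\phi_1,\min(\phi_2,q))$. The control problem has a unique
solution, which satisfies (cf.\ \cite[Section~2]{BS})
\begin{equation}\label{eq:Optimality}
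 \bar y=Jf+S\bar u,\qquad \bar p=J(\bar y-y_d),\qquad
 \bar u=\Pi(-\bar p/\gamma).
\end{equation}
Comparison with the cost of the control $\phi_1$ shows that
\begin{equation}\label{eq:Bounds}
 \|\bar y-y_d\|_\O+\|\bar u\|_\G+\|\bar p\|_{H^1(\O)}\le C.
\end{equation}

For a closed subspace $V$ of $H^1(\O)$, let $R_V$ be the $a$-orthogonal
projection onto $V$. We regard $S$ and $S_V=R_VS$ as operators from $L_2(\G)$ to
$L_2(\O)$. The adjoint of $S_V$ is
\begin{equation}\label{eq:Adjoint}
 S_V^tr=(R_VJr)|_\G .
\end{equation}
We write $\|X\|$, $\|X\|_\HS$ and $s_k(X)$ for the operator norm, the
Hilbert--Schmidt norm and the singular values of an operator $X$.

If $Q_\rho$ is the $L_2$ projection onto the piecewise constants on a shape
regular triangulation of $\G$ with mesh size $\rho$, we have the standard
estimate
\begin{equation}\label{eq:Half}
 \|v-Q_\rho v\|_\G\le C\rho^{1/2}\|v\|_{H^{1/2}(\G)}
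 \qquad\forall\,v\in H^{1/2}(\G).
\end{equation}

\begin{lemma}\label{lem:HS}
We have $\|S_V\|_\HS\le C$, uniformly in $V$. If $d=2$, then also
\begin{equation}\label{eq:HSPlane}
 \|S_VP\|_\HS^2\le C\|S_VP\|
\end{equation}
for every orthogonal projection $P$ in $L_2(\G)$.
\end{lemma}
\begin{proof}
Equip $H^1(\O)$ with $\|\cdot\|_a$. Piecewise constant approximation on
quasi-uniform meshes shows that the embedding into $L_2(\O)$ has singular values
at most $Ck^{-1/d}$. The same holds for its adjoint $J$. By \eqref{eq:Half}, the
trace operator into $L_2(\G)$ has singular values at most $Ck^{-1/(2d-2)}$. From
\eqref{eq:Adjoint} and the inequality $s_{2k-1}(XY)\le s_k(X)s_k(Y)$ we obtain
$s_k(S_V)\le Ck^{-1}$ for $d=2$ and $s_k(S_V)\le Ck^{-7/12}$ for $d=3$. Both
sequences are square summable. For $d=2$ and $b=\|S_VP\|$ we get
$\|S_VP\|_\HS^2\le\sum_k\min(b^2,Ck^{-2})\le Cb$.
\end{proof}

A Hilbert--Schmidt operator $X$ from $L_2(\G)$ into a separable Hilbert space
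$\cH$ has a kernel $F\in L_2(\G;\cH)$, which satisfies
\[
 Xu=\int_\G uF\,ds,\qquad (X^tr)(x)=(F(x),r)_\cH,\qquad
 \|X\|_\HS=\|F\|_{L_2(\G;\cH)}.
\]
Let $G$ be the kernel of $S$.

\begin{lemma}\label{lem:Sup}
There is a constant $M$, depending only on $\O$, $\kappa$ and $\alpha$, such
that $\|G(x)\|_\O\le M$ for almost every $x\in\G$.
\end{lemma}
\begin{proof}
We use the truncation argument of Stampacchia. Let $p=Jr$ with $\|r\|_\O\le1$.
For $t\ge0$ put $v=(p-t)_+$ and $m(t)=|\{p>t\}|$. Then
\[
 \|v\|_{L_6(\O)}^2\le Ca(v,v)\le Ca(p,v)\le C\,m(t)^{1/3}\|v\|_{L_6(\O)},
\]
so that $m(t')\le C(t'-t)^{-6}m(t)^2$ for $t'>t$. By
\cite[Lemme~4.1]{Stampacchia}, this recursion forces $m(M)=0$ for some $M$ that
depends only on $C$ and $|\O|$. The same applies to $-p$. Hence
$|(G(x),r)_\O|\le M$ almost everywhere on $\G$. Now let $r$ run through a
countable dense subset of the unit ball.
\end{proof}

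\section{The Discrete Problem}\label{sec:Discrete}
We discretize the state equation as in \cite{BS}. Let $V_*\subset H^1(\O)$ be
finite dimensional, let $R_*=R_{V_*}$, and let $B_*:L_2(\G)\to H^1(\O)$ be a
bounded linear operator of finite rank, possibly zero. The discrete state of a
control $u$ is
\[
 y_*(u)=R_*Jf+S_*u,\qquad\text{where}\quad S_*=R_*S-B_* .
\]
Let $G_*$ be the kernel of $S_*:L_2(\G)\to L_2(\O)$. Then $K_*(x)=S_*^tG_*(x)$
is the kernel of $S_*^tS_*$. We fix Borel representatives for which
$\phi_1\le\phi_2$, $\bar u=\Pi(-\bar p/\gamma)$ and $S_*^tr=(G_*,r)_\O$ hold at
every point of $\G$.

Let $\cT$ be a partition of $\G$ into $N$ Borel sets of positive measure. We
define
\begin{equation}\label{eq:sigma}
 \sigma(x)=\max\big(1,|\phi_1(x)|,|\phi_2(x)|,\|K_*(x)\|_\G,
 N^{-1/4}\|G_*(x)\|_\O\big)
\end{equation}
and the measure $d\mu=\sigma^2ds$. In each $T\in\cT$ we draw
$n_T=\lceil N\mu(T)/\mu(\G)\rceil$ points with distribution $\mu|_T/\mu(T)$, all
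draws being independent. This gives points $x_1,\dots,x_n$ with $n\le2N$. A
point $x_j$ drawn in $T$ receives the weight
\[
 m_j=\frac{\mu(T)}{n_T\,\sigma(x_j)^2}.
\]
By construction,
\begin{equation}\label{eq:Weights}
 m_j\sigma(x_j)^2\le\frac{\mu(\G)}N
 \qquad\text{and}\qquad
 \E\sum_{j=1}^n m_jF(x_j)=\int_\G F\,ds
\end{equation}
for every integrable $F$.

For $v,w\in\R^n$ let
\[
 \langle v,w\rangle=\sum_jm_jv_jw_j,\qquad |w|_n^2=\langle w,w\rangle,\qquad
 S_nw=\sum_jm_jw_jG_*(x_j).
\]
In these expressions a function on $\G$ stands for the vector of its values at
the points $x_j$. In particular,
\begin{equation}\label{eq:Duality}
 (r,S_nw)_\O=\langle S_*^tr,w\rangle .
\end{equation}

The discrete problem asks for the minimizer $\bar w\in\R^n$ of
\begin{equation}\label{eq:QP}
 \tfrac12\|R_*Jf+S_nw-y_d\|_\O^2+\tfrac\gamma2|w|_n^2
 \quad\text{subject to}\quad \phi_1(x_j)\le w_j\le\phi_2(x_j).
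\end{equation}
This is a strictly convex quadratic program with box constraints. With
$\bar y_n=R_*Jf+S_n\bar w$, our approximations of the control and the state are
\begin{equation}\label{eq:Post}
 \tilde u=\Pi\big(-S_*^t(\bar y_n-y_d)/\gamma\big),\qquad
 \tilde y=y_*(\tilde u).
\end{equation}
Note that $\tilde u$ satisfies the original constraints. We measure the error by
\[
 \err=\Big(\E\big[\|\bar y-\tilde y\|_\O^2+\|\bar u-\tilde u\|_\G^2\big]
 \Big)^{1/2}.
\]

\begin{remark}\label{rem:Practice}\rm
Suppose that $B_*=0$ and that $V_*$ consists of continuous functions. Then
$\bar y_n\in V_*$ solves
\[
 a(\bar y_n,z)=(f,z)_\O+\sum_jm_j\bar w_jz(x_j)\qquad\forall\,z\in V_*,
\]
and $S_*^t(\bar y_n-y_d)$ is the trace of the usual discrete adjoint state in
$V_*$. The quantities $\|G_*(x)\|_\O^2$ and $\|K_*(x)\|_\G^2$ are quadratic
forms in the values of the basis functions at $x$. The points and weights do not
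involve $f$, $y_d$ or $\gamma$, so they can be generated off-line.
\end{remark}

\section{An Abstract Error Estimate}\label{sec:Abstract}
Let $Q$ be the operator that averages over the sets of $\cT$. For
$F\in L_2(\G;\cH)$ we write $\osc F=\|F-QF\|_{L_2(\G;\cH)}$, which is the
distance from $F$ to the piecewise constants. Consequently, if $\Phi$ is
$1$-Lipschitz in each argument, then
\begin{equation}\label{eq:Lipschitz}
 \osc\Phi(F_1,\dots,F_k)\le\osc F_1+\dots+\osc F_k .
\end{equation}
If $F$ is the kernel of $X$, then $\osc F=\|X(I-Q)\|_\HS$.

Put $\hat p=S_*^t(\bar y-y_d)$. The discretization of the state equation enters
through
\[
 \cE_*=\|\bar y-y_*(\bar u)\|_\O+\|\bar p-\hat p\|_\G,
\]
and the partition enters through
\begin{align*}
 \eta&=\osc\bar u+\osc\phi_1+\osc\phi_2+\|S_*(I-Q)\|,\\
 \theta&=\|S_*(I-Q)\|_\HS,\qquad\quad
 \delta=\min\big(\theta,\|S-S_*\|_\HS\big).
\end{align*}
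In this section $C$ may also depend on an upper bound for $\|S_*\|_\HS$. In
particular $\mu(\G)\le C$.

\begin{theorem}\label{thm:Abstract}
The approximations \eqref{eq:Post} satisfy
\begin{equation}\label{eq:Abstract}
 \err\le C\big(\cE_*+N^{-1/2}\eta+N^{-3/4}\delta+N^{-1}\theta\big).
\end{equation}
\end{theorem}

The proof uses two lemmas. The first one reduces the error to the quadrature
error
\[
 \tau=S_n\bar u-S_*\bar u
\]
of the exact control, and it involves $\tau$ only through $S_*^t\tau$.

\begin{lemma}\label{lem:Stability}
For every realization of the points,
\[
 \|\bar y-\tilde y\|_\O+\|\bar u-\tilde u\|_\G\le
 C\big(\cE_*+|\bar p-\hat p|_n+\|S_*^t\tau\|_\G+|S_*^t\tau|_n\big).
\]
\end{lemma}
\begin{proof}
Let $v_j=\bar u(x_j)-\bar w_j$ and $e=y_*(\bar u)-\bar y$, so that
\begin{equation}\label{eq:Split}
 \bar y_n-\bar y=e+\tau-S_nv .
\end{equation}
The values of $\bar u$ are admissible in \eqref{eq:QP}, and therefore
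\[
 (\bar y_n-y_d,S_nv)_\O+\gamma\langle\bar w,v\rangle\ge0.
\]
The formula for $\bar u$ in \eqref{eq:Optimality} gives
$-\langle\bar p+\gamma\bar u,v\rangle\ge0$. We add the two inequalities and use
\eqref{eq:Duality} and \eqref{eq:Split} to find
\[
 \|S_nv\|_\O^2+\gamma|v|_n^2\le(e,S_nv)_\O
 +\langle S_*^t\tau+\hat p-\bar p,v\rangle .
\]
By Young's inequality,
\begin{equation}\label{eq:Snv}
 \|S_nv\|_\O^2\le\|e\|_\O^2+\frac1{2\gamma}|S_*^t\tau+\hat p-\bar p|_n^2 .
\end{equation}
Since $\Pi$ is nonexpansive, \eqref{eq:Optimality}, \eqref{eq:Post} and
\eqref{eq:Split} imply
\begin{align*}
 \gamma\|\tilde u-\bar u\|_\G
 &\le\|S_*^t(\bar y_n-\bar y)+\hat p-\bar p\|_\G\\
 &\le\|S_*\|\big(\|e\|_\O+\|S_nv\|_\O\big)+\|S_*^t\tau\|_\G
 +\|\hat p-\bar p\|_\G .
\end{align*}
The lemma follows from this, \eqref{eq:Snv} and
$\tilde y-\bar y=e+S_*(\tilde u-\bar u)$.
\end{proof}

\begin{lemma}\label{lem:Variance}
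Let $F\in L_2(\G;\cH)$ satisfy $\|F\|_\cH\le b\,\sigma$ on $\G$ for a number
$b$, and let $Z_j=m_j\bar u(x_j)F(x_j)$. Then
\[
 \sum_j\E\|Z_j-\E Z_j\|_\cH^2\le\frac{\mu(\G)}N
 \big(\osc F+b\osc\bar u+2b\osc\sigma\big)^2 .
\]
\end{lemma}
\begin{proof}
Let $Y=\bar uF/\sigma^2$ and $Y_0=(Q\bar u)(QF)/(Q\sigma)^2$. The function $Y_0$
is constant on each $T$, and $Z_j=(\mu(T)/n_T)Y(x_j)$ for a point drawn in $T$.
A variance is at most the mean square distance to any constant. Hence the points
drawn in $T$ contribute at most
\[
 \frac{\mu(T)}{n_T}\int_T\|Y-Y_0\|_\cH^2\,\sigma^2ds
 \le\frac{\mu(\G)}N\int_T\|Y-Y_0\|_\cH^2\,\sigma^2ds .
\]
We have the identity
\[
 \sigma(Y-Y_0)=\frac{\bar u}\sigma
 \Big[F-QF-\frac{QF}{Q\sigma}(\sigma-Q\sigma)\Big]
 +\frac{QF}{Q\sigma}
 \Big[\bar u-Q\bar u-\frac{Q\bar u}{Q\sigma}(\sigma-Q\sigma)\Big].
\]
Moreover $|\bar u|\le\sigma$, because $\phi_1\le\bar u\le\phi_2$. Averaging
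gives $|Q\bar u|\le Q\sigma$ and $\|QF\|_\cH\le b\,Q\sigma$. Therefore
\[
 \sigma\|Y-Y_0\|_\cH\le\|F-QF\|_\cH+b|\bar u-Q\bar u|+2b|\sigma-Q\sigma|,
\]
and it remains to sum over $T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Abstract}]
Let $L=N^{1/4}$ and $\zeta=\eta+\delta/L+\theta/L^2$, so that
\eqref{eq:Abstract} reads $\err\le C(\cE_*+N^{-1/2}\zeta)$. By
\eqref{eq:Weights} we have $\E|\bar p-\hat p|_n^2=\|\bar p-\hat p\|_\G^2$. In
view of Lemma~\ref{lem:Stability}, it suffices to prove
\begin{equation}\label{eq:Goal}
 \E\|S_*^t\tau\|_\G^2+\E|S_*^t\tau|_n^2\le CN^{-1}\zeta^2 .
\end{equation}

We begin with the oscillations. We have $\osc G_*=\theta$ and
\begin{equation}\label{eq:oscK}
 \osc K_*=\|S_*^tS_*(I-Q)\|_\HS\le\|S_*\|_\HS\|S_*(I-Q)\|\le C\eta .
\end{equation}
The function $\sigma_0=\max(1,\|G_*\|_\O/L)$ satisfies $\osc\sigma_0\le\theta/L$
by \eqref{eq:Lipschitz}. If $L<M$, this is at most $M\theta/L^2$. If $L\ge M$,
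then $0\le\sigma_0-1\le\|G_*-G\|_\O/L$ by Lemma~\ref{lem:Sup}, and the two
bounds together give $\osc\sigma_0\le\delta/L$. In either case
\eqref{eq:sigma}, \eqref{eq:Lipschitz} and \eqref{eq:oscK} yield
\begin{equation}\label{eq:oscsigma}
 \osc\sigma\le C\zeta .
\end{equation}

Next let $Z_j=m_j\bar u(x_j)G_*(x_j)$ and $\tau_j=Z_j-\E Z_j$. The $\tau_j$ are
independent and have mean zero. By \eqref{eq:Weights} and the bounds
$|\bar u|\le\sigma$ and $\|G_*\|_\O\le L\sigma$,
\begin{equation}\label{eq:tauj}
 \tau=\sum_j\tau_j\qquad\text{and}\qquad\|\tau_j\|_\O\le CL/N .
\end{equation}
We apply Lemma~\ref{lem:Variance} with $(F,b)=(K_*,1)$ and with
$(F,b)=(G_*,L)$. Together with \eqref{eq:oscK} and \eqref{eq:oscsigma}, this
gives
\begin{align}
 \E\|S_*^t\tau\|_\G^2=\sum_j\E\|S_*^t\tau_j\|_\G^2&\le CN^{-1}\zeta^2,
 \label{eq:VarK}\\
 \sum_j\E\|\tau_j\|_\O^2&\le CN^{-1}(\theta+L\zeta)^2.\label{eq:VarG}
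\end{align}

In the second term of \eqref{eq:Goal}, the same points define both $\tau$ and
the norm. Conditionally on $x_j$, the $\tau_i$ with $i\ne j$ are still
independent with mean zero. Thus the mixed terms vanish, and
\[
 \E|S_*^t\tau|_n^2=\sum_j\E\big[m_j(G_*(x_j),\tau)_\O^2\big]
 =\sum_{i,j}\E\big[m_j(G_*(x_j),\tau_i)_\O^2\big].
\]
For fixed $i$ we condition on $x_i$. By \eqref{eq:Weights}, the sum over
$j\ne i$ is at most $\E\int_\G(G_*,\tau_i)_\O^2\,ds=\E\|S_*^t\tau_i\|_\G^2$. It
follows from \eqref{eq:VarK} that
\begin{equation}\label{eq:Diagonal}
 \E|S_*^t\tau|_n^2\le CN^{-1}\zeta^2+D,\qquad
 D=\sum_j\E\big[m_j\|G_*(x_j)\|_\O^2\|\tau_j\|_\O^2\big].
\end{equation}

We estimate $D$ in two ways. First, $m_j\|G_*(x_j)\|_\O^2\le CL^2/N=CL^{-2}$, so
\eqref{eq:VarG} gives
\begin{equation}\label{eq:D1}
 D\le CN^{-1}(\theta/L+\zeta)^2 .
\end{equation}
Second, Lemma~\ref{lem:Sup} and $m_j\le C/N$ show that almost surely
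\[
 m_j\|G_*(x_j)\|_\O^2\le CN^{-1}+2m_j\|G_*(x_j)-G(x_j)\|_\O^2 .
\]
We treat the first summand by \eqref{eq:VarG}, and the second one by
\eqref{eq:tauj} and \eqref{eq:Weights}. The result is
\begin{equation}\label{eq:D2}
 D\le CN^{-1}\big[(\theta/L^2+\zeta/L)^2+\|S-S_*\|_\HS^2/L^2\big].
\end{equation}
If $\delta=\theta$ we use \eqref{eq:D1}, and otherwise \eqref{eq:D2}. In both
cases $D\le CN^{-1}\zeta^2$. Now \eqref{eq:Goal} follows from \eqref{eq:VarK}
and \eqref{eq:Diagonal}.
\end{proof}

\begin{remark}\rm
In \cite{BS} the range of $B_*$ is $a$-orthogonal to $V_*$. Then
\[
 (\hat p,v)_\G=(R_*\bar p,v)_\G-a(\bar p-R_*\bar p,B_*v)
 \qquad\forall\,v\in L_2(\G),
\]
so $\cE_*$ is bounded by the Ritz projection terms of \cite[Theorem~4.1]{BS}. It
can be of higher order, because the two terms on the right are not estimated
separately.
\end{remark}

\section{Application to Problems with Rough Coefficients}\label{sec:Rough}
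\subsection{Multiscale Discretizations of the State}
Let $V_h$ be the $P_1$ finite element space on a triangulation of $\O$ with mesh
size $h$. We write $R_h=R_{V_h}$, $S_h=S_{V_h}$ and
\[
 \cE_h=\|\bar y-R_h\bar y\|_\O+\|\bar p-R_h\bar p\|_\G .
\]
On shape regular meshes $R_h$ converges strongly to the identity in $H^1(\O)$ as
$h\to0$. Hence $\cE_h\to0$. Since $J:L_2(\O)\to H^1(\O)$ is compact,
\eqref{eq:Adjoint} also gives $\|S-S_h\|\to0$.

We consider subspaces $V_*\subset V_h$ such that
\begin{equation}\label{eq:MS}
 \|(R_h-R_*)Jr\|_a\le C_{ms}H\|r\|_\O\qquad\forall\,r\in L_2(\O),
\end{equation}
where $0\le H\le\operatorname{diam}\O$. The standard method $V_*=V_h$ is the
case $H=0$.

The main example is the ideal multiscale space of \cite{MP,HM}. Let $I_H$ be a
quasi-interpolation operator on a coarse mesh of size $H$, with
$\|v-I_Hv\|_\O\le CH\|\nabla v\|_\O$. Let $W_h$ be its kernel in $V_h$, and let
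$V_*$ be the $a$-orthogonal complement of $W_h$ in $V_h$. Then
$w=(R_h-R_*)Jr$ lies in $W_h$, and
\[
 \|w\|_a^2=(r,w)_\O\le CH\|r\|_\O\|w\|_a.
\]
So \eqref{eq:MS} holds with $C_{ms}$ independent of $\beta$. The localized spaces
of \cite{MP,HM} are designed to satisfy an estimate of the same form, with
constants that depend on $\beta/\alpha$.

We distinguish two methods and attach an exponent $q$ to each.

\smallskip\noindent
{\em Method I} ($q=3/2$). The space $V_*\subset V_h$ satisfies \eqref{eq:MS},
and $B_*=0$.

\smallskip\noindent
{\em Method II} ($q=2$). The space $V_*$ is the ideal one, and $B_*u\in W_h$ is
the boundary corrector defined by $a(B_*u,w)=-(u,w)_\G$ for all $w\in W_h$. This
is the state equation of \cite[Section~6.2]{BS}.

\smallskip
Below, $C_\dag$ denotes constants that may also depend on $C_{ms}$.

\begin{lemma}\label{lem:MS}
We have $S_*=S_{V_*}$ in Method I and $S_*=S_h$ in Method II. In both cases
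$\|S_*\|_\HS\le C$ and
\[
 \cE_*\le\cE_h+C_\dag H^q,\qquad\|S-S_*\|\le\|S-S_h\|+C_\dag H^q .
\]
\end{lemma}
\begin{proof}
The operator $P=R_h-R_*$ is an $a$-orthogonal projection. For $w=PJr$ we have
$\|w\|_\O^2=a(PJw,w)$, so two applications of \eqref{eq:MS} give
$\|w\|_\O\le C_\dag H^2\|r\|_\O$. The trace inequality
$\|w\|_\G^2\le C\|w\|_\O\|w\|_{H^1(\O)}$ then gives
$\|w\|_\G\le C_\dag H^{3/2}\|r\|_\O$.

In Method I this means $\|S_h-S_*\|\le C_\dag H^{3/2}$, by \eqref{eq:Adjoint}.
In Method II we have $B_*=-PS$, and therefore $S_*=S_h$. The assertions now
follow from Lemma~\ref{lem:HS}, \eqref{eq:Bounds} and the identities
\[
 R_h\bar y-y_*(\bar u)=PJf+(S_h-S_*)\bar u,\qquad
 (R_h\bar p)|_\G-\hat p=(S_h-S_*)^t(\bar y-y_d).\qedhere
\]
\end{proof}

\subsection{Constraints in $H^{1/2}(\G)$}
\begin{theorem}\label{thm:Rough}
Let $\phi_1,\phi_2\in H^{1/2}(\G)$, and let $\cT$ be a shape regular
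triangulation of $\G$ with mesh size $\rho$. Then Methods I and II satisfy
\begin{equation}\label{eq:Rough}
 \err\le C\big(\cE_h+\rho^{d/2}\big)+C_\dag H^q,
\end{equation}
where $C$ also depends on $\|\phi_i\|_{H^{1/2}(\G)}$. If $\phi_1$ and $\phi_2$
only belong to $L_2(\G)$, then \eqref{eq:Rough} holds with $\rho^{(d-1)/2}$ in
place of $\rho^{d/2}$.
\end{theorem}
\begin{proof}
Since the elements cover $\G$, we have $N^{-1}\le C\rho^{d-1}$. The quantities
$\eta$, $\theta$ and $\delta$ are always bounded by $C$, so the last assertion
follows from Theorem~\ref{thm:Abstract} and Lemma~\ref{lem:MS}.

By \eqref{eq:Optimality} and \eqref{eq:Lipschitz},
\begin{equation}\label{eq:oscu}
 \osc\bar u\le\osc\phi_1+\osc\phi_2+\gamma^{-1}\|S(I-Q)\|\,\|\bar y-y_d\|_\O .
\end{equation}
From \eqref{eq:Adjoint}, \eqref{eq:Half} and the trace theorem we have
\begin{equation}\label{eq:SVQ}
 \|S_V(I-Q)\|=\|(I-Q)S_V^t\|\le C\rho^{1/2}
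\end{equation}
for every $V$. Hence $\eta\le C\rho^{1/2}$ if $\phi_i\in H^{1/2}(\G)$, and
$N^{-1/2}\eta\le C\rho^{d/2}$.

The last two terms in \eqref{eq:Abstract} add up to at most $2N^{-3/4}\theta$.
For $d=3$ this is bounded by $C\rho^{3/2}$, because $\theta\le C$. For $d=2$ it
is bounded by $C\rho$, because $\theta\le C\rho^{1/4}$ by \eqref{eq:HSPlane} and
\eqref{eq:SVQ}. We conclude by Theorem~\ref{thm:Abstract} and
Lemma~\ref{lem:MS}.
\end{proof}

\begin{remark}\rm
The improvement in $H$ does not require sampling. Let $\phi_i\in H^{1/2}(\G)$,
and let $(y_\rho,u_\rho)$ be the solution of \cite{BS}, which minimizes
\eqref{eq:Cost} over piecewise constant $u$ with $Q\phi_1\le u\le Q\phi_2$ and
$y=y_*(u)$. The function $\hat u=\max(Q\phi_1,\min(Q\phi_2,-Q\hat p/\gamma))$ is
admissible, and $(\hat p+\gamma\hat u,u_\rho-\hat u)_\G\ge0$. Adding the
variational inequality for $u_\rho$ gives
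$\gamma\|\hat u-u_\rho\|_\G^2\le(y_\rho-\bar y,y_*(\hat u)-y_\rho)_\O$, and
hence
\[
 \|\bar y-y_\rho\|_\O^2+2\gamma\|\hat u-u_\rho\|_\G^2
 \le\|\bar y-y_*(\hat u)\|_\O^2 .
\]
Since $\|\bar u-\hat u\|_\G\le C(\cE_*+\rho^{1/2})$ by \eqref{eq:Half}, we
obtain
\[
 \|\bar y-y_\rho\|_\O+\|\bar u-u_\rho\|_\G
 \le C(\cE_h+\rho^{1/2})+C_\dag H^q .
\]
In particular the term $H$ in \eqref{eq:Old} can be replaced by $H^2$ for the
ideal multiscale method.
\end{remark}

\subsection{Constraints of Bounded Variation in Two Dimensions}
Let $d=2$, and let $\operatorname{Var}(v)$ be the sum of the total variations of
$v$ along the components of $\G$. We prove in Appendix~\ref{app:BV} that $Jr$ is
continuous on $\bar\O$ and that
\begin{equation}\label{eq:BV}
 \operatorname{Var}(Jr)\le C\|r\|_\O\qquad\forall\,r\in L_2(\O).
\end{equation}
To find one mesh that suits all $r$, we use the little Grothendieck theorem
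(cf.\ \cite[Section~5]{Pisier}) in the following form. If $Z$ is a finite set
and $X:\R^Z\to\cH$ is linear with $\|Xc\|_\cH\le b\max_z|c_z|$, then there are
numbers $\nu_z\ge0$ such that
\begin{equation}\label{eq:GT}
 \sum_z\nu_z\le\frac\pi2b^2\qquad\text{and}\qquad
 \|Xc\|_\cH^2\le\sum_z\nu_zc_z^2\quad\forall\,c\in\R^Z .
\end{equation}

In this subsection $\phi_1$ and $\phi_2$ have bounded variation, the constants
may depend on $\operatorname{Var}(\phi_i)$, and $S_*$ is given by Method I or
II. We put $\epsilon_*=\|S-S_*\|$.

\begin{lemma}\label{lem:Mesh}
Let $\cT_0$ be a partition of $\G$ into $N_0$ segments with mesh size $\rho$. By
inserting at most $2N_0$ nodes, determined by $S_*$, $\phi_1$ and $\phi_2$, one
obtains a partition $\cT$ such that
\[
 \|S_*(I-Q)\|\le C(\rho+\epsilon_*)\qquad\text{and}\qquad
 \osc\phi_1+\osc\phi_2\le C\rho .
\]
\end{lemma}
\begin{proof}
Note that $\rho/N_0\le\rho^2/|\G|$. Divide every segment of $\cT_0$ into $N_0$
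equal parts. Let $Q'$ be the averaging operator of this auxiliary partition, and
let $Z$ be the set of new nodes. Orient $\G$. For $z\in Z$ let $I_z^-$ and
$I_z^+$ be the auxiliary segments before and after $z$, and define
\[
 \Psi c=\sum_{z\in Z}c_z\big(|I_z^+|^{-1}1_{I_z^+}-|I_z^-|^{-1}1_{I_z^-}\big),
 \qquad c\in\R^Z .
\]
The mean of $Jr$ over a segment is its value at some point of that segment.
Therefore
\[
 (S\Psi c,r)_\O=(\Psi c,Jr)_\G\le\operatorname{Var}(Jr)\max_z|c_z|,
\]
and by \eqref{eq:BV} we may apply \eqref{eq:GT} to $X=S\Psi$ with $b=C$.

Let $(\nu,t)$ solve the semidefinite program of minimizing
$\rho N_0^{-1}\sum_z\nu_z+t$ over $\nu_z\ge0$ and $t\ge0$, subject to
\begin{equation}\label{eq:SDP}
 \|S_*\Psi c\|_\O^2\le\sum_z\nu_zc_z^2+t\|\Psi c\|_\G^2
 \qquad\forall\,c\in\R^Z .
\end{equation}
Twice the weights from \eqref{eq:GT}, together with $t=2\epsilon_*^2$, are
feasible. So the minimum $\omega$ is at most $C\rho^2+2\epsilon_*^2$.

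Now run through $Z$ in order, one segment of $\cT_0$ after another, and add up
the $\nu_z$. Whenever the running sum exceeds $N_0^{-1}\sum_z\nu_z$, insert the
current node and reset the sum. This inserts at most $N_0$ nodes and yields a
partition $\cT_1$. The points of $Z$ interior to any one segment of $\cT_1$ have
total weight at most $N_0^{-1}\sum_z\nu_z$.

Let $v\in L_2(\G)$ have mean zero on every segment of $\cT_1$. For $z\in Z$
interior to $I\in\cT_1$, let $-c_z$ be the integral of $v$ from the initial
point of $I$ to $z$. For the inserted nodes let $c_z=0$. Then $Q'v=\Psi c$ and
$c_z^2\le\rho\|v\|_{L_2(I)}^2$, so \eqref{eq:SDP} gives
$\|S_*Q'v\|_\O^2\le\omega\|v\|_\G^2$. Moreover
$\|S_*(I-Q')\|\le C(\rho/N_0)^{1/2}\le C\rho$ by \eqref{eq:SVQ}. This proves the
first estimate for $\cT_1$ and for every refinement of $\cT_1$.

Finally we insert at most $N_0$ further nodes, so that the variations of
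$\phi_1$ and $\phi_2$ over the interior of each segment add up to at most
$N_0^{-1}(\operatorname{Var}(\phi_1)+\operatorname{Var}(\phi_2))$. Then
$|\phi_i-Q\phi_i|\le C/N_0\le C\rho$ almost everywhere.
\end{proof}

\begin{theorem}\label{thm:Plane}
Let $d=2$, let $\phi_1$ and $\phi_2$ have bounded variation, and let $\cT$ be
the partition from Lemma~\ref{lem:Mesh}. Then \eqref{eq:QP} has at most $6N_0$
unknowns, and Methods I and II satisfy
\[
 \err\le C\big(\cE_h+\|S-S_h\|+\rho^{3/2}\big)+C_\dag H^q .
\]
\end{theorem}
\begin{proof}
We have $N_0\le N\le3N_0$ and $N^{-1}\le C\rho$. Since
$\|S(I-Q)\|\le\|S_*(I-Q)\|+\epsilon_*$, Lemma~\ref{lem:Mesh} and \eqref{eq:oscu}
give $\eta\le C(\rho+\epsilon_*)$. By \eqref{eq:HSPlane} we have
$\theta^2\le C(\rho+\epsilon_*)$. If $S_*=S_V$, then $S-S_*=S_{V^\perp}$, where
$V^\perp$ is the $a$-orthogonal complement of $V$. So \eqref{eq:HSPlane} also
gives $\delta^2\le C\epsilon_*$. Theorem~\ref{thm:Abstract} and Young's
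inequality now yield
\[
 \err\le C\big[\cE_*+\rho^{1/2}(\rho+\epsilon_*)+\rho^{3/4}\epsilon_*^{1/2}
 +\rho(\rho+\epsilon_*)^{1/2}\big]\le C(\cE_*+\epsilon_*+\rho^{3/2}),
\]
and we conclude by Lemma~\ref{lem:MS}.
\end{proof}

\section{Lower Bounds}\label{sec:Lower}
In this section $\O=(0,1)^d$, $A$ is the identity, $\kappa=\gamma=1$ and
$f=y_d=0$. Let $\chi$ be the last coordinate function, and let $\G_0$ and $\G_1$
be the sides where $\chi=0$ and $\chi=1$. For $s\in\{1/2,1\}$, let $\cF_s$ be
the set of pairs of Lipschitz functions with $-1\le\phi_1\le\phi_2\le1$ and
\[
 \|\phi_i\|_{H^s(\G)}\le1+\|1\|_{H^s(\G)}+\|\chi\|_{H^s(\G)} .
\]

Both lower bounds use the bounded linear functional
\[
 \ell(u)=\int_{\G_1}(u+S^tSu)\,ds,\qquad u\in L_2(\G).
\]
We have $S1_{\G_1}=\cosh\chi/\sinh1$, so $JS1_{\G_1}$ is a positive function of
$\chi$ alone. Let $k_0>0$ be its value on $\G_0$. Then
\begin{equation}\label{eq:ell}
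 \ell(u)=k_0\int_{\G_0}u\,ds\qquad\text{if $u$ vanishes outside $\G_0$}.
\end{equation}

Suppose that $\phi_1=-1$ and $\phi_2=1$ on $\G_1$, and that some admissible
control has norm at most $c_0$. Comparing costs gives $\|\bar y\|_\O\le Cc_0$. By
Lemma~\ref{lem:Sup} we can fix $c_0>0$ so small that $|\bar p|\le1$ on $\G$. Then
$\bar u=-\bar p=-S^tS\bar u$ on $\G_1$, that is, $\ell(\bar u)=0$. Consequently
\begin{equation}\label{eq:Test}
 |\ell(u)|\le C\|\bar u-u\|_\G\qquad\forall\,u\in L_2(\G).
\end{equation}

An {\em $n$-point method} is a measurable, possibly randomized algorithm that
evaluates $\phi_1$ and $\phi_2$ at no more than $n$ points, which it may choose
adaptively, and computes from these values a function $g\in L_2(\G)$. Its
approximation of the control is $\Pi g$. It may use all other data without
restriction.

\begin{theorem}\label{thm:Lower}
Let $s\in\{1/2,1\}$. There is $c>0$ such that, for every $n\ge1$ and every
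$n$-point method, some pair in $\cF_s$ satisfies
\[
 \big(\E\|\bar u-\Pi g\|_\G^2\big)^{1/2}\ge c\,n^{-\frac12-\frac s{d-1}} .
\]
If the method is deterministic, the right-hand side can be replaced by
$c\,n^{-s/(d-1)}$.
\end{theorem}
\begin{proof}
We reduce the claim to Bakhvalov's argument for integrals
\cite{Bakhvalov,Novak}. Let $k$ be the smallest positive integer with
$k^{d-1}\ge2n$, and divide $\G_0$ into $k^{d-1}$ equal open cubes
$z_i+k^{-1}(0,1)^{d-1}$. Fix a nonzero function
$0\le\vartheta\in C_c^\infty((0,1)^{d-1})$. For signs $e_i=\pm1$, let
\[
 \psi(x)=k^{-s}\sum_ie_i\,\vartheta(k(x-z_i))\quad\text{on }\G_0,\qquad
 \psi=0\quad\text{elsewhere},
\]
and put $\phi_1=\psi-\chi$ and $\phi_2=\psi+\chi$. Take the amplitude of
$\vartheta$ small, independently of $k$. Then $|\psi|\le1$,
$\|\psi\|_\G\le c_0$ and, by interpolation between $L_2(\G)$ and $H^1(\G)$,
$\|\psi\|_{H^s(\G)}\le1$. So the pair belongs to $\cF_s$, and \eqref{eq:Test}
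holds because $\psi$ is admissible.

We have $\Pi g=\psi$ on $\G_0$, whereas outside $\G_0$ the operator $\Pi$ does
not depend on the signs. By \eqref{eq:ell},
\begin{equation}\label{eq:Signs}
 \ell(\Pi g)=c_1k^{-s-(d-1)}\sum_ie_i+\Lambda(g),
\end{equation}
where $c_1=k_0\int\vartheta>0$ and $\Lambda(g)$ depends only on $g$.

Choose the signs independently and uniformly at random. Condition on the
randomness of the method and on the signs of the cubes that it visits. This
fixes $g$, while at least $k^{d-1}/2$ signs remain independent and uniform.
Hence the mean of $\ell(\Pi g)^2$ is at least $\frac12c_1^2k^{-2s-(d-1)}$. The
same lower bound holds for at least one choice of the signs, and
\eqref{eq:Test} gives the first claim.

For a deterministic method, take all signs positive and then reverse those of
the cubes that were not visited. This leaves $g$ unchanged and changes
\eqref{eq:Signs} by at least $c_1k^{-s}$. So $|\ell(\Pi g)|\ge c_1k^{-s}/2$ for
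one of the two choices.
\end{proof}

\begin{remark}\rm
On $\cF_s$ the function $\sigma$ in \eqref{eq:sigma} does not depend on the
constraints. For $s=1$ the last step in the proof of Lemma~\ref{lem:Mesh} can be
omitted, since $\osc\phi_i\le C\rho$ holds without it. Thus
\eqref{eq:QP}--\eqref{eq:Post} is an $n$-point method, with
$n\le C\rho^{1-d}$ if the initial mesh is quasi-uniform. Letting $h$ and $H$
tend to zero, we see that the order $d/2$ in Theorem~\ref{thm:Rough} (take
$s=1/2$) and the order $3/2$ in Theorem~\ref{thm:Plane} (take $s=1$) are optimal
in this class.
\end{remark}

The method of \cite{BS} uses averages of the constraints instead of point
values, so it needs a separate example.

\begin{theorem}\label{thm:Averages}
Let $\cT$ be a quasi-uniform triangulation of $\G$ with mesh size $\rho$. There
is a pair in $\cF_{1/2}$ such that, for all $V_*$ and $B_*$, the discrete state
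$y_\rho$ obtained with piecewise constant controls and the constraints
$Q\phi_1\le u\le Q\phi_2$ satisfies
\[
 \big\|\bar u-\Pi\big(-S_*^t(y_\rho-y_d)/\gamma\big)\big\|_\G\ge c\rho^{1/2}.
\]
Here $c>0$ depends only on $d$ and on the regularity and quasi-uniformity of
$\cT$.
\end{theorem}
\begin{proof}
In the inscribed ball of every element in $\G_0$, place a rescaled copy of a
fixed nonzero smooth compactly supported function with mean zero, and give it
the amplitude $c_2\rho^{1/2}$. Let $\psi$ be the sum of these functions. For
small $c_2$ we have $|\psi|\le1$, $\|\psi\|_\G\le c_0$ and
$\|\psi\|_{H^{1/2}(\G)}\le1$.

Take $\phi_1=\psi-\chi$ and $\phi_2=1$. The control $\psi_+$ is admissible, so
\eqref{eq:Test} holds. Since $Q\phi_1\le0\le Q\phi_2$ and $f=y_d=0$, the
discrete solution is zero. The post-processed control is therefore
$\Pi0=\psi_+$, and $\ell(\psi_+)\ge c\rho^{1/2}$ by \eqref{eq:ell}.
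\end{proof}

\section{Concluding Remarks}\label{sec:Conclusion}
Stratified sampling followed by post-processing raises the order of the control
discretization from $1/2$ to $d/2$ for constraints in $H^{1/2}(\G)$, and to
$3/2$ on adapted meshes in the plane for constraints of bounded variation. No
smoothness of the coefficients and no assumption on the active set is needed.

The estimates hold in mean square for each fixed $(f,y_d,\gamma)$. By
Chebyshev's inequality, the error exceeds $t$ times the stated bound with
probability at most $t^{-2}$. We have not shown that a single realization of the
points achieves these orders for all data simultaneously. Nor does
Theorem~\ref{thm:Lower} cover methods that use more information about the
constraints. One such method is variational discretization, which has no term in
$\rho$ but works with the fine boundary mesh in every step of the optimization.

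The size of \eqref{eq:QP} is independent of $h$ for a multiscale space. The
post-processing does use fine scale information, but only once. In Method I it
integrates $\tilde u$ against the traces of the basis functions, and in
Method II it also applies the boundary corrector and its adjoint. Method I
applies to any localized space that satisfies \eqref{eq:MS}. We have not
analyzed localized boundary correctors in Method II.

\appendix
\section{The Variation of Adjoint States in Two Dimensions}\label{app:BV}
We prove \eqref{eq:BV} by counting components of superlevel sets. For the
Laplace--Beltrami operator of a smooth metric, a related bound on the number of
components of level sets is due to Polterovich and Sodin \cite{PS}. Their proof
uses second derivatives. We use truncations instead, in the spirit of Talenti
\cite{Talenti}. The combinatorial step is the bound for Davenport--Schinzel
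sequences of order two \cite{DS}.

Let $d=2$. Fix distinct points $\xi_1,\dots,\xi_l$ in cyclic order on a
component $\G'$ of $\G$, and put $\xi_{l+1}=\xi_1$.

\begin{lemma}\label{lem:Planar}
Suppose the points $\xi_i$ are covered by $m$ disjoint, connected, relatively
open subsets of $\bar\O$. Then $\xi_i$ and $\xi_{i+1}$ lie in different sets for
at most $2(m-1)$ indices $i$.
\end{lemma}
\begin{proof}
Label each point by its set. The sets are path connected, and $\bar\O$ lies in
one of the two closed discs that $\G'$ bounds on the sphere. In a disc, two
paths joining interlaced pairs of boundary points must meet. So the cyclic word
of labels contains no pattern $a\dots b\dots a\dots b$ with $a\ne b$.

In such a word some label occupies a single run. Indeed, if some label has two
runs, choose two runs with equal labels and with the fewest runs between them. A
label occurring between them has only one run there, by minimality, and it has
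none elsewhere, by the forbidden pattern. Deleting that run removes one label
and at most two changes of label. The claim follows by induction, the case of
one label being trivial.
\end{proof}

\begin{proof}[Proof of \eqref{eq:BV}]
Let $p=Jr$ and $g=r-\kappa p$. Then $\|g\|_\O\le C\|r\|_\O$ and
\begin{equation}\label{eq:Neumann}
 \int_\O A\nabla p\cdot\nabla v\,dx=(g,v)_\O\qquad\forall\,v\in H^1(\O).
\end{equation}
On a bounded planar Lipschitz domain, a solution of \eqref{eq:Neumann} with
$g\in L_2(\O)$ is H\"older continuous on $\bar\O$ (cf.\
\cite[Section~3]{Nittka}). We use only the continuity, so $\beta$ will not enter
the constant.

Let $0<\lambda\le\varepsilon$. Call an integer $k$ regular if
$|k\lambda-p(\xi_i)|>\varepsilon$ for all $i$. At most
$l(2\varepsilon/\lambda+1)$ integers are not regular. Let $\cD_+$ be the finite
set of pairs $(k,D)$, where $k$ is regular and $D$ is a component of
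$\{x\in\bar\O:p(x)>k\lambda\}$ that contains some $\xi_i$ and satisfies
$|D|\le|\O|/2$. Define $\cD_-$ in the same way with $p(x)<k\lambda$. By the
continuity of $p$ at the points $\xi_i$, all these components have area at least
some $b>0$ that depends on $\varepsilon$ but not on $\lambda$.

For each $k$, at most one component of $\{p\ne k\lambda\}$ has area greater than
$|\O|/2$. If $k$ is regular and $k\lambda$ lies between $p(\xi_i)$ and
$p(\xi_{i+1})$, then $\xi_i$ and $\xi_{i+1}$ belong to different components. By
Lemma~\ref{lem:Planar}, the number of such pairs $(k,i)$ is at most
$2(\#\cD_++\#\cD_-)$. An interval of length $t$ contains at least $t/\lambda-1$
multiples of $\lambda$, and hence
\begin{equation}\label{eq:Count}
 \sum_{i=1}^l|p(\xi_{i+1})-p(\xi_i)|
 \le2\lambda(\#\cD_++\#\cD_-)+4l^2\varepsilon .
\end{equation}

We now count $\cD_+$. Any two of its components are nested or disjoint. Let
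$g^\sharp(x)$ be the largest mean of $|g|$ over those that contain $x$, and let
$g^\sharp(x)=0$ if there are none. For $t>0$ the set $\{g^\sharp>t\}$ is a
disjoint union of components on which the mean exceeds $t$. So
$t|\{g^\sharp>t\}|\le\int_{\{g^\sharp>t\}}|g|\,dx$, and integration in $t$ gives
Doob's inequality
\begin{equation}\label{eq:Doob}
 \|g^\sharp\|_\O\le2\|g\|_\O .
\end{equation}

For $(k,D)\in\cD_+$ put
\[
 E=D\cap\{p\le(k+1)\lambda\},\qquad v=1_D\min(p-k\lambda,\lambda).
\]
The sets $E$ of different pairs are disjoint. For $t>0$, the function $(v-t)_+$
agrees with a truncation of $p$ near each point of $D$, and it vanishes near
every other point of $\bar\O$. Letting $t\to0$, we see that $v\in H^1(\O)$ and
$\nabla v=1_E\nabla p$. Thus \eqref{eq:Neumann} gives
$\alpha\|\nabla v\|_\O^2\le\lambda\int_D|g|\,dx$.

Since $v$ vanishes on at least half of $\O$, the Sobolev--Poincar\'e inequality
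$\|v\|_\O\le C\|\nabla v\|_{L_1(\O)}$ applies, and
\[
 \lambda^2|D\setminus E|\le\|v\|_\O^2\le C|E|\,\|\nabla v\|_\O^2
 \le C\lambda|E|\int_D|g|\,dx .
\]
If $|E|\le|D|/2$, it follows that $\lambda\le C\int_Eg^\sharp dx$. Otherwise
$|E|>b/2$, which can happen for at most $2|\O|/b$ pairs. Summing over $\cD_+$
and using \eqref{eq:Doob}, we obtain
\[
 \lambda\,\#\cD_+\le C\|g\|_\O+2\lambda|\O|/b .
\]

The same bound holds for $\cD_-$, by considering $-p$. We insert both bounds in
\eqref{eq:Count}, let $\lambda\to0$, and then let $\varepsilon\to0$. The result
is $\sum_i|p(\xi_{i+1})-p(\xi_i)|\le C\|r\|_\O$, with $C$ independent of the
points. Since $\G$ has finitely many components, this proves \eqref{eq:BV}.
\end{proof}

\end{document}
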